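# FINDING ALL EQUILIBRIA IN RANDOMLY PERTURBED GAMES OF STRATEGIC COMPLEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a game of strategic complements whose strategy profiles form a grid of side $K$ and fixed dimension. Suppose that the players' payoffs are drawn independently, that best responses are unique, and that no strategy is a best response with probability above a constant times its share of the player's strategy set. I give an algorithm that finds all pure-strategy equilibria, with any prescribed probability below one, in an expected $O(\log K)$ best-response calculations. No smoothness is assumed. The order $\log K$ is optimal, and with $n\ge4$ players an algorithm that never errs can need order $K^{n-3}$.

## 1. Introduction

I show that a little randomness in payoffs makes it cheap to find all the pure-strategy equilibria of a game with strategic complementarities (GSC), when there are few players and many strategies.

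Echenique (2007) posed the problem and gave the first algorithm for it that uses complementarities. His algorithm may have to visit every strategy profile. He argued, with simulations and an average-case calculation, that the worst case does not matter for applications, where the game is usually a fine discretization of a continuous model. I prove a general version of that claim. It requires a different algorithm: his can visit a fixed fraction of all profiles even when payoffs are random (Section 5.2).

Let the profiles form a grid of side $K$ and dimension $D$. Each player's payoff function is drawn independently, from an arbitrary distribution over GSC payoffs with unique best responses. The one further requirement is that the game be *diffuse*: whatever her opponents do, a player's best response has bounded density relative to some known weights. A number $\Phi$ summarizes the density bounds. There are four main points.

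1. **The algorithm is fast.** Fix $D$, $\Phi$ and $\delta>0$. The algorithm reports only equilibria, and with probability at least $1-\delta$ it reports all of them. It makes $O(\log K)$ best-response calculations in expectation. With one-dimensional strategies these take an expected $O(K)$ payoff evaluations in all, against order $K^n$ for exhaustive search (Theorem 4).

2. **It assumes little.** A supermodular game whose own second derivatives are bounded below becomes diffuse when marginal payoffs receive independent shocks with bounded densities (Proposition 7). Best responses may jump. Payoffs need not be concave, or even continuous in the opponents' strategies.

3. **The form of the guarantee is forced.** The order $\log K$ is necessary. So is the chance of error: with $n\geq 4$ players there are diffuse games on which an algorithm that never errs needs order $K^{n-3}$ best-response calculations on average (Theorem 8).

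4. **Discretizing loses no stable equilibrium.** Suppose that strategies are continuous, and that best responses are independent and have bounded densities. Almost surely, the equilibria that are stable from above are finite in number and regular. With probability at least $1-\delta$, the algorithm locates all of them to within $O(1/K)$ (Theorem 11).

I also find the largest possible number of equilibria when there are no shocks. With $n\ge5$ players, one-dimensional strategies and unique best responses, it has order exactly $K^{n-3}$ (Theorem 13). Gadouleau, Richard, and Riis (2015) studied this quantity, as the guessing number of the positive clique, and placed the exponent between $n-3$ and $n-2$.

The results concern the dependence on $K$, and the constants are large. With one-dimensional strategies and a fixed density bound per player, the constant in Theorem 4 is $2^{O(n^2)}$. Theorem 8 shows that $2^{\Omega(n^2)}$ calculations can be necessary, but I do not determine the constant in the exponent. I report no numerical experiments.

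Most earlier work is about finding one equilibrium. Topkis (1979) finds the extremal ones by iterating best responses. Etessami, Papadimitriou, Rubinstein, and Yannakakis (2020) show that one equilibrium can require order $\log^2K$ best-response calculations. Chen, Gao, Li, Rubinstein, and Yannakakis (2026) show that the exponent of $\log K$ grows with the dimension. So all the equilibria of a diffuse game can be cheaper to find than one equilibrium of a worst-case game. For listing the fixed points of an arbitrary increasing map, Müller (2023) proves a lower bound proportional to the size of the largest antichain.

Measuring cost after a random perturbation is Spielman and Teng's (2004) smoothed analysis. Allowing any distribution with bounded densities follows Beier and Vöcking (2006). Boodaghians, Kulkarni, and Mehta (2020) apply smoothed analysis to finding one equilibrium of a network coordination game, and Takahashi (2008) counts the equilibria of random two-player games with increasing best responses.

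The algorithm is a subdivision method. Its first test is the usual corner test of monotonic optimization (see Tuy, 2000). Subdivision methods have been analyzed for random polynomials (Cucker, Ergür, and Tonelli-Cueto, 2022), where derivatives are under control. The new ingredient here is a second test, which discards regions that might contain equilibria. A maximal inequality, together with the fact that no player responds to her own strategy, shows that they rarely do.

Section 2 sets up the model. Section 3 explains the idea, and Section 4 states the algorithm and proves the main theorem. Section 5 has two examples, and Section 6 the lower bounds. Section 7 treats continuous strategies, and Section 8 games without shocks.

## 2. Preliminary Definitions and Results

### 2.1. Basic Definitions and Notation

Vectors are ordered coordinatewise, and $x\ll y$ means strict inequality in every coordinate. Write $[a,b]=\{x:a\le x\le b\}$, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for the maximum norm. "Increasing" is meant weakly, and logarithms are to base 2. A *cube of side $r$* is a set $[a,b]$ of integer vectors with $b=a+(r-1)\mathbf 1$.

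A game has $n\ge2$ players. Player $i$ has strategy set $S_i=\{1,\dots,K\}^{d_i}$, with $K\geq2$, and payoff function $u_i$ on $S=\times_jS_j$. Let $D=\sum_id_i$. I index the coordinates of a profile by $l=1,\dots,D$, and write $l\in i$ when coordinate $l$ belongs to player $i$.

The game is a GSC if each $u_i$ is quasi-supermodular in $s_i$ and has the single-crossing property in $(s_i,s_{-i})$. Supermodularity in $s_i$ and increasing differences are sufficient. When best responses are unique, write $\beta_i(s_{-i})$ for that of player $i$, and $\beta(s)=(\beta_i(s_{-i}))_i$. The set $\mathcal E$ of pure-strategy equilibria is the set of fixed points of $\beta$. A *query* is one calculation of $\beta(s)$.

**Lemma 1 (Milgrom and Shannon, 1994).** *In a GSC with unique best responses, $\beta$ is increasing.*

Conversely, any increasing maps $\beta_i:S_{-i}\to S_i$ are the best responses of a GSC, namely the one with
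$$u_i(s)=-\sum_{l\in i}\big(s_l-\beta_l(s_{-i})\big)^2.$$
When I define a game by its best responses, these are its payoffs.

I also use Tarski's (1955) theorem: an increasing map $g$ from a complete lattice to itself has a smallest and a largest fixed point, and the largest lies above every $x$ with $x\le g(x)$.

### 2.2. The Model

A *random GSC* is a list of independent random payoff functions $u_1,\dots,u_n$ that almost surely form a GSC with unique best responses. Let $\mu_1,\dots,\mu_D$ be probability vectors on $\{1,\dots,K\}$, called *weights*. The random GSC is *diffuse*, with constants $\phi_1,\dots,\phi_n$, if
$$P\big(\beta_i(s_{-i})=s_i\big)\le\phi_i\prod_{l\in i}\mu_l(s_l)\qquad\text{for all }i\text{ and }s.\tag{1}$$
Summing over $s_i$ shows that $\phi_i\ge1$. Let $\Phi=\prod_i\phi_i$.

With uniform weights, (1) says that no strategy is the best response to a given profile with probability above $\phi_i/|S_i|$. Other weights accommodate corner solutions. The condition concerns one profile at a time, so a player's responses to different profiles may be correlated in any way.

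The algorithm is told the weights and $\Phi$. It knows nothing else about the distribution, and it queries only the realized game.

### 2.3. Auxiliary results

First, I stretch the grid so that the weights become uniform and the side becomes a power of 2.

Let $N$ be the smallest power of 2 with $N\ge2K$, so $N<4K$. Let $X=\{0,\dots,N-1\}^D$. For each $l$, cut $\{0,\dots,N-1\}$ into consecutive blocks $J_l(1),\dots,J_l(K)$ with
$$|J_l(k)|\ge\lfloor N\mu_l(k)/2\rfloor+1.$$
This is possible because the right-hand sides sum to at most $N/2+K\le N$.

Let $\pi:X\to S$ replace each coordinate by the number of its block. Draw a representative $\rho_l(k)$ uniformly from each block, independently across blocks and coordinates, and independently of the game. Put $\rho(s)=(\rho_l(s_l))_l$ and
$$f=\rho\circ\beta\circ\pi:X\to X.$$
Evaluating $f$ takes one query.

**Lemma 2.**

1. *$f$ is increasing, $f_i$ depends only on $x_{-i}$, and $f_1,\dots,f_n$ are independent.*
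2. *$P(f_i(x)=y_i)\le\phi_i(2/N)^{d_i}$ for all $x,y\in X$.*
3. *$\pi$ is a bijection from the fixed points of $f$ to $\mathcal E$.*
4. *If $a\le b$, then $\beta(\pi b)-\beta(\pi a)\le f(b)-f(a)$.*

*Proof.* The map $\pi$ is increasing, and each $\rho_l$ is strictly increasing and integer-valued. The map $f_i$ is determined by $u_i$ and the representatives for $i$'s coordinates. This gives items 1 and 4.

For item 2, let $s=\pi y$. The event requires that $\beta_i$ take the value $s_i$ at $\pi x$, and, independently, that $\rho_l(s_l)=y_l$ for each $l\in i$. Its probability is at most $\phi_i\prod_{l\in i}\mu_l(s_l)/|J_l(s_l)|$.

For item 3, note that $\pi\circ\rho$ is the identity. If $f(x)=x$, then $\beta(\pi x)=\pi x$ and $x=\rho(\pi x)$. If $\beta(s)=s$, then $f(\rho s)=\rho s$. □

Second, an increasing function cannot be steep at many points, even when all scales are considered at once. Let $g:\{0,\dots,N-1\}^p\to\{0,\dots,N-1\}$ be increasing. Call $x$ *$L$-steep* for $g$ if it lies in a cube $[a,b]$ of the domain, of some side $r$, with $g(b)-g(a)>Lr$. The next lemma is Hardy and Littlewood's (1930) maximal inequality, applied along diagonals.

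**Lemma 3.** *At most $4pN^p/L$ points are $L$-steep for $g$.*

*Proof.* Extend $g$ to $\mathbf Z^p$ by moving each coordinate to the nearest point of $\{0,\dots,N-1\}$. The extension is increasing. If $x$ is $L$-steep, then $g(x+r\mathbf 1)-g(x-r\mathbf 1)>Lr$ for some integer $r\ge1$.

The domain is covered by the lines $\{z+t\mathbf 1:t\in\mathbf Z\}$ through its points $z$ that have a zero coordinate. There are at most $pN^{p-1}$ such lines. Fix one, and let $h(t)=g(z+t\mathbf 1)$.

For each steep point $z+t\mathbf 1$, choose $r_t$ as above and form the real interval $(t-r_t,t+r_t)$. Take a minimal subfamily of these intervals with the same union. Among three intervals with a common point, one is contained in the union of the other two. So no point lies in three members of the subfamily, and each increment $h(k+1)-h(k)$ is counted at most twice in the following sum over the subfamily:
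$$L\sum r_t\le\sum\big(h(t+r_t)-h(t-r_t)\big)\le2N.$$
The line therefore has at most $\sum2r_t\le4N/L$ steep points. □

## 3. How it works

Take two players with one-dimensional strategies, so that $X$ is a square. If a smaller square $[a,b]$ contains a fixed point $x$, then
$$f(a)\le f(x)=x\le b\quad\text{and}\quad a\le x=f(x)\le f(b).$$
Two queries can thus rule out a whole square. The natural plan is to split $X$ in four, discard the squares that fail this test, and repeat on the rest.

How many squares of side $r$ survive? Suppose that $f$ rises by at most $Lr$ across each of them. A square then survives only if $f(a)$ lands within about $Lr$ of $a$. In a diffuse game this has probability of order $(Lr/N)^2$. There are $(N/r)^2$ squares, so the expected number of survivors is bounded independently of the scale. There are $\log N$ scales.

The difficulty is that best responses can jump. The test may be unable to rule out the cubes along a jump, and their number can grow at every scale. Section 6 shows that, with four or more players, no better test can clear them cheaply.

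So I discard these cubes without examining them. Fix player 1's payoffs. By Lemma 3, her best response is steep at a fraction of order $1/L$ of player 2's strategies. Each such strategy gives one candidate for an equilibrium, since player 1 must best-respond to it. The candidate is an equilibrium only if player 2's best response hits it exactly. Player 2's payoffs are independent of player 1's, so this has probability of order $1/N$. The chance of losing any equilibrium is then of order $1/L$, however large $N$ is.

## 4. The Algorithm

**Algorithm 1.** *The parameter is a number $L\geq1$. A state is a set $\mathcal M$ of cubes of equal side, and the initial state is $\{X\}$. Apply the following subroutine $\log N$ times.*

Subroutine. *Split each cube in $\mathcal M$ into $2^D$ cubes of half its side. For each resulting cube $[a,b]$, of side $r$, calculate $f(a)$ and $f(b)$, and check that*

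1. *$f(a)\le b$ and $a\le f(b)$;*
2. *$f(b)-f(a)\le Lr\mathbf 1$.*

*The new state consists of the cubes that pass both tests.*

*The final state consists of single points $x$. Report the set $\hat{\mathcal E}$ of their images $\pi x$.*

**Theorem 4.** *Consider a diffuse random GSC, and let $\delta\in(0,1)$. Put*
$$\Psi=2^D\Phi,\qquad L=\lceil4D^2\Psi/\delta\rceil,\qquad B=2^{D+1}\Psi(L+1)^D.$$
*Algorithm 1 has the following properties.*

1. *$\hat{\mathcal E}\subseteq\mathcal E$, and $\hat{\mathcal E}=\mathcal E$ with probability at least $1-\delta$.*
2. *The expected number of queries is at most $B(\log K+2)$.*
3. *If best responses must be computed from payoffs, the expected number of payoff evaluations needed is at most $B(\log L+6)\sum_iK^{d_i}$.*

Probabilities are over the game and the representatives. Neither $L$ nor $B$ depends on $K$.

*Proof.* **Step $\hat{\mathcal E}\subseteq\mathcal E$.** A cube of side 1 has $a=b$, so it passes test 1 only if $f(a)=a$. By Lemma 2, $\pi a\in\mathcal E$.

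**Step $\mathcal E\subseteq\hat{\mathcal E}$.** Suppose that an equilibrium is missed, and let $x$ be the corresponding fixed point of $f$. Some cube containing $x$ was discarded. Every cube containing $x$ passes test 1, because $f$ is increasing. So the cube failed test 2 in some coordinate $l$, belonging to some player $i$. Then $x_{-i}$ is $L$-steep for $f_l$, viewed as a function of the $D-d_i$ coordinates of $i$'s opponents.

Fix $i$ and $l\in i$, and condition on the whole function $f_i$. This determines the set of $L$-steep points $x_{-i}$ of $f_l$. By Lemma 3, the set has at most $4DN^{D-d_i}/L$ elements. Each element extends to exactly one $x$ with $x_i=f_i(x)$.

The functions $f_j$, $j\ne i$, are independent of each other and of $f_i$. By Lemma 2, the conditional probability that a given such $x$ is a fixed point is at most
$$\prod_{j\ne i}\phi_j(2/N)^{d_j}\le\Psi N^{-(D-d_i)}.$$
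So the probability that some fixed point is $L$-steep for $f_l$ is at most $4D\Psi/L$. Summing over the $D$ coordinates, the probability of missing an equilibrium is at most $4D^2\Psi/L\le\delta$.

**Step "few cubes."** Repeated halving of $X$ produces $(N/r)^D$ cubes of side $r$. Fix one, $[a,b]$. If it passes both tests, then
$$a-Lr\mathbf 1\le f(b)-Lr\mathbf 1\le f(a)\le b=a+(r-1)\mathbf 1.$$
This confines $f(a)$ to a fixed set of $((L+1)r)^D$ points. By Lemma 2, $f(a)$ takes each value with probability at most $\Psi N^{-D}$. The expected number of cubes of side $r$ that belong to a state is therefore at most
$$(N/r)^D\,\big((L+1)r\big)^D\,\Psi N^{-D}=\Psi(L+1)^D.$$
The bound also holds for the initial state. Splitting a cube leads to $2^{D+1}$ queries, so each run of the subroutine makes at most $B$ queries in expectation. Since $\log N<\log K+2$, item 2 follows.

**Step "payoff evaluations."** Consider the run of the subroutine that splits cubes of side $r=N2^{-j}$. If $j=0$, find each best response by searching all of $S_i$.

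If $j\ge1$, each queried point $x$ lies in a cube $[a,b]$ that passed both tests in the previous run. Then $\beta(\pi x)$ lies between the known profiles $\beta(\pi a)$ and $\beta(\pi b)$. By item 4 of Lemma 2, each of its coordinates has at most $\min\{K,Lr+1\}$ possible values.

Now $Lr+1\le2Lr<8LK2^{-j}$. So, for every $j\geq 0$, player $i$'s best response can be found with at most $K^{d_i}\min\{1,8L2^{-j}\}$ payoff evaluations. Item 3 follows from
$$\sum_{j\ge0}\min\{1,8L2^{-j}\}\le\lceil\log8L\rceil+2\le\log L+6.\qquad\square$$

*Remark 5.* Once $\pi$ and $\rho$ are tabulated, which takes $O(DK)$ steps, the algorithm does $O(D)$ further operations per query. It can also certify its own output: if no cube was discarded by test 2 alone, then $\hat{\mathcal E}=\mathcal E$ for sure.

*Remark 6.* The proof extends in two directions.

First, suppose that the joint law of the payoffs has density at most $C$ with respect to the law of a diffuse random GSC. Then the error probability and the expected costs are at most $C$ times the bounds in the theorem. This allows correlated shocks.

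Second, suppose that each coordinate of each best response is monotone in each opposing coordinate, in a known direction, as with strategic substitutes. The minimum and maximum of $f_l$ on a cube are then attained at two known corners. Use these two values in place of $f_l(a)$ and $f_l(b)$ in both tests. Lemma 3 applies after reversing some axes, and a surviving cube confines $f(a)$ to $((2L+1)r)^D$ points. So Theorem 4 holds with $B=D2^{D+1}\Psi(2L+1)^D$.

## 5. Examples

The first example shows that ordinary cost shocks make a game diffuse. The second shows why a new algorithm is needed.

### 5.1. Example 1

Let $v_i:[0,1]^D\to\mathbf R$ be supermodular in $s_i$ and have increasing differences in $(s_i,s_{-i})$. Suppose that, for some $M>0$, the function $v_i(s)+Ms_l^2/2$ is convex in $s_l$ for each $l\in i$. Every twice continuously differentiable $v_i$ meets this last requirement for some $M$. Let
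$$u_i(s)=v_i(s)+\sum_{l\in i}\varepsilon_ls_l,$$
where the $\varepsilon_l$ are independent and have densities bounded by $1/\sigma$. Restrict each coordinate to the $K$ points $0,\eta,2\eta,\dots,1$, where $\eta=1/(K-1)$.

**Proposition 7.**

1. *For every $K$, this is a diffuse random GSC with $\phi_i=(2+M/\sigma)^{d_i}$.*
2. *Suppose also that every $d_i=1$, and that each $v_i$ is twice continuously differentiable with $\partial^2v_i/\partial s_i\partial s_j\le M$ for $j\ne i$. Then Algorithm 1 without test 2 always finds $\mathcal E$. Its expected number of queries is at most $2^{n+1}\big(4+(8n+2)M/\sigma\big)^n(\log K+2)$.*

*Proof.* Linear terms preserve supermodularity and increasing differences. There are finitely many possible ties between a player's strategies, and each has probability zero.

Suppose that $s_i$ is the best response to $s_{-i}$, and that $0<s_l<1$ for some $l\in i$. Let $v^-$, $v^0$ and $v^+$ be the values of $v_i$ when $s_l$ is lowered by $\eta$, left alone, and raised by $\eta$. Neither change is profitable, so
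$$(v^--v^0)/\eta\le\varepsilon_l\le(v^0-v^+)/\eta.$$
By the convexity assumption, this interval has length at most $M\eta$.

Let $w$ equal $1$ at the two end points of the grid and $M\eta/\sigma$ at its other points. By independence, $P(\beta_i(s_{-i})=s_i)\le\prod_{l\in i}w(s_l)$. The values of $w$ sum to at most $2+M/\sigma$. Normalizing $w$ gives the weights, and proves item 1.

For item 2, test 1 never discards a fixed point, so only the cost is at issue. Write $f_i(x;\varepsilon)$ for $f_i(x)$ when $i$'s shock is $\varepsilon$, using the smallest best response in case of a tie. This is increasing in $\varepsilon$.

Fix a cube $[a,b]$ of side $r$. In going from $a$ to $b$, each opponent's strategy rises by at most $r\eta\le8r/N$. So $i$'s marginal payoff rises by at most $\Delta=8nMr/N$, and hence $f_i(b;\varepsilon)\le f_i(a;\varepsilon+\Delta)$. If the cube passes test 1, then for each $i$ either
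$$a_i\le f_i(a;\varepsilon_i)\le b_i\qquad\text{or}\qquad f_i(a;\varepsilon_i)<a_i\le f_i(a;\varepsilon_i+\Delta).$$
The first event has probability at most $2\phi_ir/N$. Given the representatives, the second confines $\varepsilon_i$ to an interval of length $\Delta$. The events are independent across players. So the expected number of cubes of side $r$ that pass is at most $\prod_i(2\phi_i+8nM/\sigma)$, and the bound follows as in Theorem 4. □

Thus smooth games with one-dimensional strategies need no chance of error. Test 2 is what removes the smoothness assumption.

### 5.2. Example 2

Let every $d_i=1$, let $K$ be a multiple of 4, and let the $\varepsilon_i$ be independent and uniform on $\{1,\dots,K/4\}$. Player $i$'s best response is $\varepsilon_i$ if her opponents' average is at most $K/2$, and $\varepsilon_i+3K/4$ otherwise. The game is diffuse, with uniform weights and $\phi_i=4$. Its extremal equilibria are $\varepsilon$ and $\varepsilon+(3K/4)\mathbf 1$.

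Echenique's algorithm starts at the smallest equilibrium. From each profile that it reaches, it raises each coordinate in turn by one unit, obtaining a profile $s'$. It then moves to the smallest equilibrium of the game restricted to strategies above $s'$.

If $\varepsilon\le s'\le(K/2)\mathbf 1$, every player wants to go as low as she can, so that equilibrium is $s'$ itself. The algorithm therefore visits all these profiles, and there are at least $(K/4)^n$ of them. Algorithm 1 makes an expected $O(\log K)$ queries.

## 6. How fast can an algorithm be?

In this section strategies are one-dimensional and weights are uniform. The bounds apply to every algorithm that learns about the game through queries, even if it is randomized and knows the distribution. An algorithm *errs* if its output is not $\mathcal E$.

**Theorem 8.**

1. *Let $n\ge2$ and $K\ge512$. There is a diffuse random GSC, with $\phi_i=16$, on which any algorithm that errs with probability at most $1/200$ makes at least $(\log K-2)/128$ queries in expectation.*
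2. *Let $n\ge4$, $h\ge1$ and $t\ge2$ be integers, and let $K$ be a multiple of $3ht$. There is a diffuse random GSC, with $\phi_i=3h$, on which any algorithm that makes at most $(ht)^{n-3}/(4n^7)$ queries in expectation errs with probability at least*
$$\tfrac12\Big(1-\exp\big(-h^{n-3}/(2n^6t^3)\big)\Big).$$

Item 2 has three consequences.

- Take $h=1$ and $K=3t$. An algorithm that never errs needs order $K^{n-3}$ queries on average, although $\phi_i=3$.
- Let $\delta\le1/4$, and take $t=\lfloor(h^{n-3}/(8n^6\delta))^{1/3}\rfloor$, provided this is at least 2. The displayed probability then exceeds $\delta$. So error probability $\delta$ requires at least $c_n(\Phi/\delta)^{(n-3)/3}$ queries, for a constant $c_n>0$. In Theorem 4, $B$ is of order $\Phi(\Phi/\delta)^n$ for fixed $n$.
- With $h=2$, $\delta=1/4$ and the same choice of $t$, the number of queries required is $2^{\Omega(n^2)}$ as $n$ grows.

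The bound of order $K$ on payoff evaluations is also optimal. If a player earns 1 from one uniformly chosen strategy and 0 from the others, finding that strategy takes order $K$ evaluations.

### 6.1. An equilibrium can hide at any scale

*Proof of Theorem 8, item 1.* Label the strategies $0,\dots,K-1$. Let $H=2^m$ be the largest power of 2 with $2H\le K$. Then $m\ge8$ and $m>\log K-2$.

A *dyadic interval* is a subset of $\{0,\dots,H-1\}$ of the form $\{k2^j,\dots,(k+1)2^j-1\}$. Mark each dyadic interval of length at least 2 independently, with probability $1/m$. For $y<H$, let $g(y)$ be the top of the largest marked interval containing $y$, and let $g(y)=y$ if there is none. The maximal marked intervals are disjoint, so $g$ is increasing.

Let $\varepsilon_1,\varepsilon_2$ be uniform on $\{0,\dots,H/4-1\}$, independent of each other and of the marks. Put
$$\beta_1=\varepsilon_1+g(\min\{s_2,H-1\}),\qquad\beta_2=\varepsilon_2+\lceil s_1/2\rceil.$$
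Give any other players independent, uniformly distributed dominant strategies. Each best response takes each value with probability at most $4/H\le16/K$.

Let $z=\varepsilon_1+2\varepsilon_2<H$. A number $y<H$ is player 2's strategy in some equilibrium if and only if
$$y=\lceil(g(y)+z)/2\rceil.\tag{2}$$

Let $J$ be the set of $j\in\{2,\dots,m-3\}$ for which the binary digit of $z$ with value $2^j$ is zero. For $j\in J$, let $I_j$ be the dyadic interval of length $2^j$ just above the one containing $z$. The $I_j$ are disjoint, and every dyadic interval that strictly contains one of them contains $z$.

Let $t_j$ be the top of $I_j$, and $y_j=\lceil(t_j+z)/2\rceil$. If $a$ is the bottom of $I_j$, then $a-2^j\le z\le a-1$. Hence $y_j$ lies in the lower half of $I_j$.

Let $G$ be the event that $|J|\ge m/4$ and no interval containing $z$ is marked. The residue of $z$ modulo $H/4$ is uniform, so the $m-4$ digits that define $J$ are independent fair coins. Since $(m-4)/2\geq m/4$,
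$$P(G)\ge\tfrac12(1-1/m)^m\ge\tfrac18.$$
On $G$, we have $g(y_j)=t_j$ if $I_j$ is marked, and $g(y_j)\le t_j-2$ if it is not. So $y_j$ solves (2) exactly when $I_j$ is marked. A correct output therefore determines the marks of all the $I_j$.

Reveal to the algorithm all the random variables except these marks. A query then depends on at most one unknown mark; reveal that mark when the query is made.

Suppose that the expected number of queries is at most $m/128$. By Markov's inequality, there are more than $m/8$ queries with probability at most $1/16$. So, with probability at least $1/16$, $G$ holds and at least $m/8$ marks remain unknown at the end. Given what has been revealed, the corresponding intervals are marked independently with probability $1/m$. Any guess about them is right with probability at most $(1-1/m)^{m/8}\le\exp(-1/8)$. The algorithm errs with probability at least $(1-\exp(-1/8))/16>1/200$. □

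### 6.2. An equilibrium can hide in a jump

I need many profiles at which best responses can be chosen freely. The exponent $n-3$ in the next lemma is the one in the lower bound of Gadouleau, Richard, and Riis (2015). I include a proof.

**Lemma 9.** *For every positive integer $R$ there is a set $C\subseteq\{1,\dots,R\}^n$, with $|C|\ge R^{n-3}/n^6$, such that the difference of any two distinct elements has at least two positive and at least two negative coordinates.*

*Proof.* The triple $(\sum_ic_i,\ \sum_iic_i,\ \sum_ii^2c_i)$ takes at most $n^6R^3$ values. Let $C$ be a largest set on which it is constant. A difference $z$ of two elements of $C$ satisfies $\sum_iz_i=0$, and $\sum_i(i-k)^2z_i=0$ for every $k$. If $z_i\le0$ for all $i\ne k$, the second equation gives $z_i=0$ for $i\ne k$, and the first then gives $z=0$. The same applies to $-z$. □

*Proof of Theorem 8, item 2.* Let $R=ht$ and $K=3Rw$, and take $C$ from Lemma 9. Cut the strategies into $3R$ consecutive blocks of length $w$, numbered $-R+1,\dots,2R$. Let $\kappa(s)$ be the vector of block numbers of $s$. Blocks $1,\dots,R$ form the middle third of the strategies. Divide them into $h$ groups of $t$ blocks.

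Draw the following variables independently. For each $i$, $Y_i^-$ is uniform on the bottom third of the strategies, and $Y_i^+$ is uniform on the top third. For each $i$ and $c\in C$, $Y_{i,c}$ is uniform on the strategies of the group that contains block $c_i$. Put
$$\beta_i(s_{-i})=\begin{cases}Y_{i,c}&\text{if }\kappa(s_{-i})=c_{-i}\text{ for some }c\in C,\\ Y_i^+&\text{if }\kappa(s_{-i})\ge c_{-i}\text{ and }\kappa(s_{-i})\ne c_{-i}\text{ for some }c\in C,\\ Y_i^-&\text{otherwise.}\end{cases}$$
By Lemma 9, the vectors $c_{-i}$ are distinct and pairwise incomparable. So $\beta_i$ is well defined and increasing. It takes each value with probability at most $1/(tw)=3h/K$.

Say that $c$ *wins* if $Y_{i,c}$ lies in block $c_i$ for every $i$. There is an equilibrium $s$ with $\kappa(s)=c$ exactly when $c$ wins. The elements of $C$ win independently, each with probability $t^{-n}\leq 1/2$.

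Say that a query at $s$ *touches* $c$ if $\kappa(s_{-i})=c_{-i}$ for some $i$. A query touches at most $n$ elements of $C$, and its answer does not depend on the variables of the others.

The algorithm makes at most $|C|/(4n)$ queries in expectation. So, with probability at least $1/2$, it leaves at least $|C|/2$ elements untouched. Given what it has seen, it is then right about which of them win with probability at most
$$(1-t^{-n})^{|C|/2}\le\exp\big(-h^{n-3}/(2n^6t^3)\big).\qquad\square$$

*Remark 10.* Condition (1) is not enough without independence across players. Take $h=w=1$ above, draw $c^*$ uniformly from $C$, and reset the $Y_{i,c^*}$ so that $c^*$ wins. Condition (1) still holds, with $\phi_i=3(1+n^6)$. Fix $n$ and let $K$ grow. An algorithm that makes $o(K^{n-3})$ queries touches $c^*$ with vanishing probability. If it does not touch $c^*$, then $c^*$ is uniform among the untouched elements. A correct output must list $c^*$ among the winners, whose expected number is at most 2. So the probability of success tends to zero.

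## 7. Continuous strategy spaces

A grid is usually a stand-in for a continuum, and one wants to know which equilibria of the continuous game it captures.

Let $S_i=[0,1]^{d_i}$, and let $\beta_i$ be an increasing selection from $i$'s best responses. Suppose that the $\beta_i$ are independent random functions, jointly measurable in the random outcome and in $s_{-i}$. Suppose that, for each $s_{-i}$, $\beta_i(s_{-i})$ has a Lebesgue density bounded by $\phi_i$. For instance, let $\beta_i=g_i+\varepsilon_i$, where $g_i$ is any increasing Borel map into $[0,1-\sigma]^{d_i}$ and $\varepsilon_i$ is uniform on $[0,\sigma]^{d_i}$.

In this section an equilibrium is a fixed point of $\beta$. Every strict Nash equilibrium is one. An equilibrium $e$ is *stable from above* if every neighborhood of $e$ contains some $b\ge e$ with $\beta(b)\ll b$.

This is a weak requirement. If $\beta$ is continuous, it holds at every interior equilibrium that attracts a neighborhood under iteration of $\beta$. To see this, take $b'$ close to $e$ with $e\ll b'\ll\mathbf 1$, and take $k$ such that the $k$th iterate of $\beta$ maps $b'$ to a point $\ll b'$. The same then holds for $\min\{\beta+\eta\mathbf 1,\mathbf 1\}$ when $\eta>0$ is small. The iterates of this map from $e$ increase to some $b\le b'$ with $\beta(b)+\eta\mathbf 1=b$.

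For $K$ a power of 2, the *rounded game* has profiles $G_K=\{1/K,2/K,\dots,1\}^D$ and best responses $\beta^{(K)}=\lceil K\beta\rceil/K$. It is a diffuse random GSC, with uniform weights and the same $\phi_i$.

**Theorem 11.** *Under the assumptions of this section, the expected number of equilibria that are stable from above is at most $\Phi$. Almost surely:*

1. *They include the smallest and the largest equilibrium.*
2. *Each is an interior point at which $\beta$ is differentiable, with a derivative of spectral radius less than one. Iterated best responses converge to it geometrically from a neighborhood.*
3. *There is a constant $C$, depending on the realized game but not on $K$, such that each of them is within $C/K$ of an equilibrium of the rounded game.*

So, with probability at least $1-\delta$, Algorithm 1 locates all of them to within $C/K$, in an expected $O(\log K)$ queries. The theorem is also a determinacy result in the manner of Debreu (1970) and Shannon (1994), with monotonicity in the place of smoothness or Lipschitz continuity.

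The proof uses the theorem of Chabrillac and Crouzeix (1987) that an increasing real function of several real variables is differentiable almost everywhere. The probability space is taken to be complete, so that the events below, which are projections of measurable sets, are measurable.

*Proof.* Call a point *visible* if it is the limit, as $K\to\infty$ through all powers of 2, of equilibria $x^K$ of the rounded games.

**Step 1: there are few visible points.** By independence, each rounded game has at most $\Phi$ equilibria in expectation. If there are $k$ distinct visible points, then every fine enough rounded game has at least $k$ equilibria. By Fatou's lemma, the expected number of visible points is at most $\Phi$.

**Step 2: almost surely, every visible point is an interior equilibrium at which $\beta$ is differentiable.** Condition on $\beta_i$. Let $Z\subseteq S_{-i}$ consist of the boundary and of the points where $\beta_i$ is not differentiable. This is a null set, so for any $\eta>0$ it lies in a relatively open set $U$ of measure less than $\eta$.

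Count the equilibria $x$ of the rounded game for which the cell $\{y:x_{-i}-\mathbf 1/K\ll y\le x_{-i}\}$ is contained in $U$. At most $\eta K^{D-d_i}$ values of $x_{-i}$ qualify, and each determines $x_i$. The resulting profile is an equilibrium with conditional probability at most $\Phi K^{-(D-d_i)}$. So the expected count is at most $\eta\Phi$.

If some visible $e$ has $e_{-i}\in Z$, the count is positive for all large $K$. By Fatou's lemma this has probability at most $\eta\Phi$, and $\eta$ was arbitrary.

Apply this to every $i$. Almost surely, every visible $e$ is interior, and $\beta$ is differentiable at $e$. In particular, $\beta$ is continuous at $e$. Since $\|\beta(x^K)-x^K\|\le1/K$, we get $\beta(e)=e$.

**Step 3: almost surely, the derivative $A$ at a visible point does not have eigenvalue one.** Let
$$V_K=K^D\,\mathrm{vol}\{x:\|\beta(x)-x\|\le1/K\}.$$
By Fubini's theorem, $V_K$ has expectation at most $2^D\Phi$. So $\liminf V_K$ is almost surely finite.

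Let $e$ be as in Step 2. If $\|(I-A)z\|<1$, then $e+z/K$ belongs to the set above for all large $K$. Hence
$$\liminf V_K\ge\mathrm{vol}\{z:\|(I-A)z\|<1\}.$$
The right-hand side is infinite if $I-A$ is singular.

From now on, fix a game for which the conclusions of Steps 2 and 3 hold and the visible points are finite in number.

**Step 4: the largest equilibrium is visible, and so is every equilibrium that is stable from above.** Let $e$ be an equilibrium, and let $b\ge e$ satisfy $\beta(b)\ll b$. Then $e\le\beta(b)\ll b$. For large $K$, the set $G_K\cap[e,b]$ is nonempty and $\beta^{(K)}$ maps it into itself. By Tarski's theorem it contains an equilibrium of the rounded game. If $e$ is stable from above, $b$ can be taken arbitrarily close to $e$, so $e$ is visible.

Now let $\bar e$ be the largest equilibrium, and $x^K$ the largest equilibrium of the rounded game. Let $y$ be the result of rounding either $\bar e$ or $x^{2K}$ up to $G_K$. In both cases $\beta^{(K)}(y)\ge y$, so $x^K\ge y$. Thus $x^K\ge x^{2K}\ge\bar e$. The limit of the $x^K$ is visible, so by Step 2 it is an equilibrium. It lies above $\bar e$, and hence equals $\bar e$.

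**Step 5: at these equilibria the spectral radius $\lambda$ of $A$ is less than one.** Let $e$ be one of them. The matrix $A$ is nonnegative. By the Perron–Frobenius theorem, $Av=\lambda v$ for some nonzero $v\ge0$. By Step 3, $\lambda\ne1$.

Suppose that $\lambda>1$. Then $\beta(e+tv)\ge e+tv$ for all small $t>0$. This follows from differentiability in the coordinates where $v$ is positive, and from monotonicity in the others. If $e=\bar e$, it contradicts Tarski's theorem.

If $e$ is stable from above, take $b$ close to $e$ as in the definition, and the largest $t$ with $e+tv\le b$. Then $t$ is small and positive, and $e_l+tv_l=b_l$ for some $l$. So $\beta_l(b)\ge\beta_l(e+tv)\ge b_l$, which is again a contradiction.

**Step 6: conclusion.** Let $w=\sum_{k\ge0}A^k\mathbf 1$, so that $w\ge\mathbf 1$ and $Aw=w-\mathbf 1$. For all small $t>0$,
$$\beta(e+tw)\le e+tw-(t/2)\mathbf 1\quad\text{and}\quad\beta(e-tw)\ge e-tw+(t/2)\mathbf 1.$$
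So $\beta$ maps $[e-tw,e+tw]$ into $[e-\theta tw,e+\theta tw]$, where $\theta=1-1/(2\|w\|)$. This proves item 2.

The first inequality also shows that $\bar e$ is stable from above. Reflecting every strategy preserves the hypotheses. So the smallest equilibrium satisfies item 2 as well, and it too is stable from above. This proves item 1.

For item 3, take $t=2/K$. For large $K$, $\beta^{(K)}$ maps the nonempty set $G_K\cap[e,e+tw]$ into itself, so it has a fixed point within $2\|w\|/K$ of $e$. There are finitely many such $e$, and finitely many smaller $K$, so one constant $C$ serves for all. The bound on the expected number follows from Steps 1 and 4. □

*Remark 12.* The other equilibria can be infinite in number with probability one. Let $n=4$ and
$$x(t)=(\tfrac12+t,\ \tfrac12+t,\ \tfrac12-t,\ \tfrac12-t),\qquad 0\le t\le\tfrac1{10}.$$
Let $\gamma:[0,\frac1{10}]\to[0,\frac1{10}]^4$ be a Borel map that takes every value infinitely often. For each $i$, the points $x_{-i}(t)$ are pairwise incomparable. Let $g_i$ equal $x_i(t)-\gamma_i(t)$ at $x_{-i}(t)$, $\frac9{10}$ at every other point above one of these, and $0$ elsewhere. Let $\beta=g+\varepsilon$, with $\varepsilon$ uniform on $[0,\frac1{10}]^4$. Then $x(t)$ is an equilibrium whenever $\gamma(t)=\varepsilon$.

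## 8. Games without shocks

A diffuse game has at most $\Phi$ equilibria in expectation, whatever $K$ is. I close by finding how many there can be in the worst case.

**Theorem 13.** *Let $n\ge5$. Among GSC with strategy sets $\{1,\dots,K\}$ and unique best responses, the largest number of pure-strategy equilibria lies between $n^{-6}K^{n-3}$ and $100^{11}K^{n-3}$.*

*Proof.* For the lower bound, take $C$ from Lemma 9 with $R=K$. Let $\beta_i(s_{-i})$ be the largest $c_i$ among the $c\in C$ with $c_{-i}\le s_{-i}$, and $1$ if there are none. Then $\beta$ is increasing, and it fixes every $c\in C$.

For the upper bound, let $x$ and $y$ be equilibria. If $x_{-i}\le y_{-i}$, then $x_i\le y_i$. So the set of equilibria has the following property.

$(*)$ *No difference of two elements has exactly one positive coordinate, or exactly one negative coordinate.*

By fixing the last $n-5$ coordinates, it suffices to show that a set $A\subseteq\{1,\dots,K\}^5$ with property $(*)$ has at most $100^{11}K^2$ elements. Suppose that it has more.

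**Step "thinning."** Let $T$ be a pair or a triple of coordinates. A *$T$-class* is a maximal set of elements of $A$ that agree outside $T$. By $(*)$, incomparable elements differ in at least four coordinates, so every $T$-class is a chain. Call a pair $T$ *active* if some $T$-class has more than one element.

While some active pair $T$ has at least $|A|/100$ classes, keep one element of each $T$-class, and call the result $A$. This makes $T$ inactive for good, so it happens at most ten times. At the end $|A|>100K^2$.

Let $\mathcal T$ consist of all triples and of the pairs that are still active. A triple has at most $K^2$ classes. So each of the at most 20 members of $\mathcal T$ has fewer than $|A|/100$ classes.

Obtain $A_1$ from $A$ by deleting the top and the bottom of every $T$-class, for all $T\in\mathcal T$. Obtain $A_2$ from $A_1$ by deleting the top of every $T$-class of $A_1$. Fewer than $60|A|/100$ elements are deleted, so there is some $p\in A_2$. For each $T\in\mathcal T$ we now have:

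- a nonzero $v_T\ge0$, vanishing outside $T$, with $p+v_T\in A_1$;
- for each $q\in A_1$, a nonzero $w\ge0$, vanishing outside $T$, with $q-w\in A$.

By $(*)$, the support of each of these vectors is a triple or an active pair. Distinct active pairs are disjoint, since, for example, $v_{12}-v_{13}$ would violate $(*)$. Below I write vectors by their signs, with "?" for a sign not yet known.

**Case 1: some pair, say $\{1,2\}$, is active.** At most one pair in $\{3,4,5\}$ is active, so assume that $\{3,4\}$ is not. Then $a=v_{134}$ and $b=v_{234}$ have supports $\{1,3,4\}$ and $\{2,3,4\}$. We have $a-b=(+,-,?,?,0)$. By $(*)$, one of the unknown signs is positive and the other negative.

Choose $w\geq0$ with support $\{1,2\}$ and $p+a-w\in A$. The difference of this element with $p$ is $a-w=(?,-,+,+,0)$, so its first coordinate is negative. Its difference with $p+b$ is $a-w-b$. This is negative in coordinates 1 and 2, and agrees with $a-b$ in the others. It has exactly one positive coordinate, contrary to $(*)$.

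**Case 2: no pair is active.** All the supports are then triples. After relabeling coordinates 2, 3 and 4, assume that $v=v_{123}$ has the largest first coordinate among $v_{123}$, $v_{124}$ and $v_{134}$. By $(*)$,
$$v-v_{124}=(+,-,+,-,0)\quad\text{and}\quad v-v_{134}=(+,+,-,-,0).$$
Choose $w\geq0$ with support $\{2,3,4\}$ and $p+v-w\in A$. Then $v-w=(+,?,?,-,0)$, so by $(*)$ its second or its third coordinate is negative.

If the third is negative, then $v-w-v_{124}=(+,-,-,-,0)$. If the second is negative, then $v-w-v_{134}=(+,-,-,-,0)$. Each of these is a difference of two elements of $A$, contrary to $(*)$. □

## References

Beier, R., and B. Vöcking (2006): "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM Journal on Computing*, 35(4), 855–881.

Boodaghians, S., R. Kulkarni, and R. Mehta (2020): "Smoothed Efficient Algorithms and Reductions for Network Coordination Games," *Innovations in Theoretical Computer Science*; arXiv:1809.02280.

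Chabrillac, Y., and J.-P. Crouzeix (1987): "Continuity and Differentiability Properties of Monotone Real Functions of Several Real Variables," *Mathematical Programming Study*, 30, 1–16.

Chen, X., R. Gao, Y. Li, A. Rubinstein, and M. Yannakakis (2026): "Tarski Fixed Points in Quasi-FPT Queries," arXiv:2610.07055.

Cucker, F., A. A. Ergür, and J. Tonelli-Cueto (2022): "On the Complexity of the Plantinga–Vegter Algorithm," *Discrete and Computational Geometry*, 68, 664–708.

Debreu, G. (1970): "Economies with a Finite Set of Equilibria," *Econometrica*, 38(3), 387–392.

Echenique, F. (2007): "Finding All Equilibria in Games of Strategic Complements," *Journal of Economic Theory*, 135(1), 514–532. My descriptions follow the version of March 15, 2004.

Etessami, K., C. H. Papadimitriou, A. Rubinstein, and M. Yannakakis (2020): "Tarski's Theorem, Supermodular Games, and the Complexity of Equilibria," *Innovations in Theoretical Computer Science*; arXiv:1909.03210.

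Gadouleau, M., A. Richard, and S. Riis (2015): "Fixed Points of Boolean Networks, Guessing Graphs, and Coding Theory," *SIAM Journal on Discrete Mathematics*, 29(4), 2312–2335.

Hardy, G. H., and J. E. Littlewood (1930): "A Maximal Theorem with Function-Theoretic Applications," *Acta Mathematica*, 54, 81–116.

Milgrom, P., and C. Shannon (1994): "Monotone Comparative Statics," *Econometrica*, 62(1), 157–180.

Müller, J. (2023): "On the Enumeration of Tarski Fixed Points," arXiv:2308.07923.

Shannon, C. (1994): "Regular Nonsmooth Equations," *Journal of Mathematical Economics*, 23(2), 147–165.

Spielman, D. A., and S.-H. Teng (2004): "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," *Journal of the ACM*, 51(3), 385–463.

Takahashi, S. (2008): "The Number of Pure Nash Equilibria in a Random Game with Nondecreasing Best Responses," *Games and Economic Behavior*, 63(1), 328–340.

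Tarski, A. (1955): "A Lattice-Theoretical Fixpoint Theorem and Its Applications," *Pacific Journal of Mathematics*, 5(2), 285–309.

Topkis, D. M. (1979): "Equilibrium Points in Nonzero-Sum n-Person Submodular Games," *SIAM Journal on Control and Optimization*, 17(6), 773–787.

Tuy, H. (2000): "Monotonic Optimization: Problems and Solution Approaches," *SIAM Journal on Optimization*, 11(2), 464–494.
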